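# Jigsaw Game without Separation: Logarithmically Many Heterogeneous Clients Reveal the Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clustering is commonly evaluated by splitting each class among the clients in random proportions. We prove that this heterogeneity can replace both labels and separation conditions. Our one-shot algorithm, FeLA (Federated Label Assembly), receives one histogram from each of $O(\log k)$ clients. For every dataset with $k$ hidden classes, it recovers the class proportions of all well-populated histogram cells to any fixed accuracy, in polynomial time. It therefore nearly matches the best supervised classifier on those cells. The logarithmic number of clients is optimal. We then extend FeLA to $k$-means. Provided that every class is polynomially large, two rounds and polynomial time give exactly $k$ centroids whose cost is at most $1+\varepsilon$ times that of the hidden classes, in any dimension. Under an IID split, the same task is NP-hard.

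## 1 Introduction

In federated clustering, a server must cluster unlabeled data held by $M$ clients. Differences between the clients' distributions are usually treated as an obstacle, and success means matching an algorithm that sees the pooled data.

Xu et al. (2024) take a more optimistic view. They regard each client's solution as a piece of a jigsaw puzzle, and observe that their algorithm FeCA can outperform centralized $k$-means. Their experiments use Dirichlet splits with ten clients and up to 200 classes. Their theorem covers a much narrower case: IID clients, and clusters that are balls of radius $r$ separated by $\Omega(k^4r)$. Dennis et al. (2021) prove that heterogeneity can weaken a separation condition, if each client sees at most $\sqrt k$ clusters. This leaves a basic question open. *Can a few heterogeneous clients solve a clustering problem that is intractable on their pooled data?*

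The difficulty is that the split says little about any one point. Under Dirichlet$(\alpha)$, the identity of a point's client carries on average at most $\ln(1+1/\alpha)$ nats about its class. The matrix of class proportions is unknown. When $M<k$, it could not be inverted even if it were known.

We answer the question affirmatively, with no assumption on the geometry of the classes. Two regions of feature space that share a class tend to be over-represented on the same clients. We show that higher-order correlations of this kind determine *exactly* how many prominent classes a few regions have in common. These counts are the pieces of our puzzle, and they fit together in only one way, up to renaming the classes.

The resulting algorithm, FeLA, reaches supervised accuracy with $O(\log k)$ clients (Theorem 4.1), and no algorithm can do so with $o(\log k)$ (Theorem 4.3). On normalized features, it competes with every large-margin linear classifier trained on the true labels (Corollary 4.2).

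We further extend FeLA to a polynomial-time approximation scheme for $k$-means (Theorem 5.1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme exists for an IID split (Proposition 5.2).

## 2 Related Work

**Federated clustering.** FeCA builds on the structure of local minima of well-separated mixtures (Qian et al., 2021). Distributed coresets need no separation (Balcan et al., 2013), but they leave the server with an ordinary $k$-means instance. That problem is APX-hard (Awasthi et al., 2015), and the best known polynomial-time ratio is $4+\varepsilon$ (see the account in Reddy, 2026).

**Label shift and topic models.** Clients, classes and histogram cells correspond to documents, topics and words. Roberts et al. (2022) use this correspondence to recover classes from unlabeled domains. Like the topic-model algorithms of Arora et al. (2012) and Anandkumar et al. (2012), they need rank conditions that force $M\ge k$. Rabani et al. (2014) allow arbitrary topics, using exponentially many documents in $k$. These works estimate entire class distributions. We estimate class probabilities to additive accuracy, which suffices for clustering. Cumulants are a standard tool here (Podosinnikova et al., 2015).

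**Compressed labels.** Hsu et al. (2009) recover sparse label probabilities from $O(\log k)$ random projections when the projection matrix is known. An unknown matrix leads to overcomplete dictionary learning, where Arora et al. (2014) detect shared atoms through correlations, assuming random sparse coefficients. Our coefficients are arbitrary.

**Clustering with advice.** Approximation schemes for $k$-means are known given same-cluster queries (Ailon et al., 2018), or a mostly correct label for each point (Ergun et al., 2022). Our side information takes only $O(\log k)$ values, and none of them names a cluster.

## 3 Background

**Clustering.** Let $\mathcal D=\{x_1,\dots,x_n\}\subset\mathbb R^d$ have arbitrary hidden labels $y_i\in[k]$, where $k\ge2$. Let $\theta_j$ be the mean of class $j$, and define
$$G(\mathcal C)=\sum_i \operatorname{dist}(x_i,\mathcal C)^2,\qquad G^*=\sum_i\|x_i-\theta_{y_i}\|^2 .$$
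If the labels form an optimal $k$-means clustering, then $G^*$ is the global optimum. The accuracy of a map $f:\mathbb R^d\to[k]$ is
$$\operatorname{acc}(f)=\max_{\pi}\frac1n\,\#\{i:f(x_i)=\pi(y_i)\},$$
where $\pi$ ranges over the permutations of $[k]$.

**Federated clustering.** A *skew law* is the law of a nonconstant random variable $g\ge0$ with $\mathbb Eg=1$ and $\mathbb Ee^{\lambda g}<\infty$ for some $\lambda>0$. Draw independent copies $g_{jm}$ for $j\in[k]$ and $m\in[M]$, and set
$$w_{jm}=g_{jm}\Big/\sum_{m'}g_{jm'}$$
(or $1/M$ if the sum vanishes). Each point of class $j$ goes independently to client $m$ with probability $w_{jm}$. The server knows the skew law but not $w$.

If $g$ is Gamma with shape $\alpha$, then $w_j\sim\text{Dirichlet}(\alpha,\dots,\alpha)$. This is the class-by-class Dirichlet split of Yurochkin et al. (2019). The excluded case $g\equiv1$ is the IID split.

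### 3.1 Cells and Class Proportions

A shared map from $\mathbb R^d$ to $[N]$, such as a codebook or a hash, partitions $\mathcal D$ into $N$ *cells*. Cell $u$ has $n_u$ points, of which $n_u^{(m)}$ belong to client $m$. Let $p_u(j)$ be the fraction of its points in class $j$. The best supervised classifier that is constant on cells has accuracy
$$\operatorname{acc}^*=\frac1n\sum_u n_u\max_j p_u(j).$$

We construct cells from *random cuts*. A cut of range $b$ is a map $\chi(x)=\operatorname{sign}(\langle\omega,x\rangle-\tau)$, with $\omega$ uniform on $\{\pm1\}^d$ and $\tau$ independent and uniform on $[-b,b]$.

## 4 Jigsaw Game – FeLA

Fix an accuracy $\delta\in(0,1)$ and put $q=\lceil2/\delta\rceil$. A cell is *dense* if $n_u\ge n_0$, where $n_0$ is specified below.

> **Algorithm 1: Federated Label Assembly (FeLA)**
> 1. Each client $m$ sends its histogram $(n_u^{(m)})_u$.
> 2. For every dense cell $u$ and level $i\in[q-1]$, the server selects a threshold. Let $A_{u,i}$ be the unknown set of classes whose proportion in $u$ exceeds it.
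> 3. The server assembles copies $\hat A_{u,i}$ of these sets from their intersection sizes.
> 4. Return $a_u(j)=\frac1q\#\{i:j\in\hat A_{u,i}\}$ and the clustering $f(u)=\arg\max_ja_u(j)$. Label the other cells arbitrarily.

### 4.1 Client Update Algorithm

Clients only count points. From the counts, the server forms
$$\hat\sigma_u(m)=\min\{T,\;Mn_u^{(m)}/n_u\}$$
for a constant $T$, and uses these numbers to answer the following queries.

For each $i\in[q-1]$, divide $[i/q,(i+1)/q]$ into $4q$ equal intervals. Each interval $J$ has two piecewise linear functions with values in $[0,1]$:

- Its *bump* is 1 on the middle third of $J$ and 0 outside $J$.
- Its *ramp* is 0 to the left of the middle third and 1 to the right of it.

A *query* specifies $1\le t\le q+1$ dense cells $u_s$ and bumps or ramps $\varphi_s$. It asks for
$$\sum_{j=1}^k\prod_{s=1}^t\varphi_s\big(p_{u_s}(j)\big).\tag{1}$$
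We show that a fixed polynomial in the empirical moments of the $\hat\sigma_{u_s}$ answers it to within $1/4$.

### 4.2 Threshold Assign Algorithm

Approximate answers could accumulate errors over many cells. To prevent this, the server places each threshold in a gap between class proportions. For cell $u$ and level $i$, it picks an interval $J\subset[i/q,(i+1)/q]$ whose bump query returns at most $1/2$. The threshold is the midpoint of $J$. Queries with the selected ramps then count the elements of intersections of the sets $A_{u,i}$, so rounding makes their answers exact.

### 4.3 Server Aggregation Algorithm

The server places the sets one at a time. It groups the labels according to which of the placed sets contain them. It then computes how many labels the next set takes from each group. Every set has at most $q$ elements, so intersections of $q+1$ sets suffice (Lemma A.3).

### 4.4 Theoretical Analysis

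**Theorem 4.1 (Main Theorem).** *For every skew law and $\delta\in(0,1)$, there is a constant $C$ with the following property. Take any labeled dataset and any $N$ cells chosen independently of the split. Let*
$$M\ge C\ln k,\qquad n_0=CM^2\ln(2MN).$$
*With probability at least $0.99$, there is a permutation $\pi$ of $[k]$ such that*
$$p_u(j)-\delta\le a_u(\pi(j))\le p_u(j)\quad\text{for all dense }u\text{ and all }j.\tag{2}$$
*In that case $\operatorname{acc}(f)\ge\operatorname{acc}^*-\delta-Nn_0/n$. The server runs in time $C(NkM)^{O(1)}$, with an absolute exponent.*

The proof is in Appendix A. We comment on the conditions.

- **Geometry.** Classes may overlap, coincide or have very different sizes. No cell needs to be dominated by one class.
- **Technical assumptions.** The skew must be independent across classes and have a known law. For Dirichlet$(\alpha)$ with fixed $\alpha$, one can take $C=\exp(\operatorname{poly}(1/\delta))$.

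Random cuts provide suitable cells in any dimension. Say that a linear classifier with $\|\beta_j\|\le1$ has *margin* $\gamma$ at $(x,y)$ if $\langle\beta_y,x\rangle+\beta_{y0}\ge\langle\beta_j,x\rangle+\beta_{j0}+\gamma$ for all $j\ne y$.

**Corollary 4.2.** *Fix a skew law and $\gamma,\varepsilon\in(0,1)$. Suppose that $\mathcal D$ lies in the unit ball, and that some linear classifier has margin $\gamma$ on a fraction $\rho$ of it. There is $C=C(g,\gamma,\varepsilon)$ such that, if $M\ge C\ln k$ and $n\ge M^3k^C$, a one-shot polynomial-time protocol achieves $\operatorname{acc}(f)\ge\rho-\varepsilon$ with probability at least $0.98$.*

### 4.5 Discussions on Heterogeneity

Every fixed skew law suffices, however mild. The number of clients, on the other hand, cannot be reduced by more data or more computation.

**Theorem 4.3.** *Fix $\alpha>0$ and $\delta\in(0,1/4)$. There is $c>0$ such that the following holds for all large $k$ and all $M\le c\ln k$. There is a random labeled dataset, with $N\le k$ cells of any common size, for which $\mathbb E\operatorname{acc}^*\ge1-\delta$. Yet every algorithm that sees its entire Dirichlet$(\alpha)$ split has $\mathbb E\operatorname{acc}(f)\le3\delta$.*

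Corollary 4.2 and Theorem 4.3 are proved in Appendix B.

## 5 FeLA-Means

Guarantee (2) does not identify the class means, since much of a class may lie in cells where its proportion is below $\delta$. However, a cell with substantial unidentified mass is shared by many classes, so many different centroids can serve it. A linear program exploits this redundancy.

> **Algorithm 2: FeLA-Means**
> 1. *Round one.* Each client sends its size, a constant-factor local solution consisting of at most $k$ of its points, and the cost of that solution.
> 2. The server divides the space into rings around the pooled centroids. It refines the rings by $O_\varepsilon(\log k)$ random cuts.
> 3. *Round two.* Each client sends the number and the sum of its points in each cell.
> 4. The server runs FeLA, solves the linear program (5), and rounds it to $k$ centroids.

**Theorem 5.1.** *For every skew law and $\varepsilon>0$, there is a constant $C$ with the following property. Take any labeled dataset in $\mathbb R^d$. Suppose that $M\ge C\ln k$ and that every class has at least $M^4k^C\ln^2n$ points. Algorithm 2 runs in polynomial time and, with probability at least $0.9$, returns $k$ centroids with*
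$$G(\mathcal C)\le(1+\varepsilon)G^*.$$
*Each client sends at most $dMk^C\ln n$ numbers. If $\mathcal D$ lies in the unit ball, a single round gives $G(\mathcal C)\le G^*+\varepsilon n$.*

The proof is in Appendix C. Heterogeneity is essential to this result.

**Proposition 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $\varepsilon>0$ for which no polynomial-time algorithm has the $(1+\varepsilon)$ guarantee of Theorem 5.1 under the IID split, for any $C$ and any amount of communication.*

*Proof.* For some $\varepsilon>0$, approximating Euclidean $k$-means within $1+\varepsilon$ is NP-hard (Awasthi et al., 2015). Take an instance with at least $k$ distinct points, labeled by an optimal clustering with no empty cluster. Set $M=\lceil C\ln k\rceil$. Replicating every point the same polynomial number of times meets the size condition and rescales all costs equally. The IID split can be simulated without the labels, so the assumed algorithm would solve the hard instance. ∎

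## 6 Conclusions and Future Works

Random label skew across $\Theta(\log k)$ clients reveals the classes and removes the hardness of approximating $k$-means. This also bears on evaluation. In principle, an algorithm can score well on a Dirichlet benchmark by decoding the labels from the split.

**Towards other settings.** Our constants are too large to explain experiments with ten clients, and we give no privacy guarantee. Unknown skew laws, correlated skews and small classes remain open. Theorem 4.3 concerns label recovery, so fewer clients might suffice for the $k$-means objective alone.

## A Proof of Theorem 4.1

The proof has three steps.

- **Step 1.** Logarithmically many clients determine all low-order mixed moments of the cells.
- **Step 2.** These moments answer the queries (1).
- **Step 3.** The answers determine the sets $A_{u,i}$ up to one permutation.

**Notations.** Let $\mathcal P=\{p\in\mathbb R^k_{\ge0}:\|p\|_1\le1\}$. For independent copies $g_1,\dots,g_k$ of $g$, write $\sigma_p=\sum_jp(j)g_j$ and $\sigma_u=\sigma_{p_u}$. The Hölder and Minkowski inequalities give $\mathbb E\prod_{i=1}^r\sigma_{p_i}\le\mathbb Eg^r$ for all $p_i\in\mathcal P$.

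### A.1 Step 1 (Moments from few clients)

**Lemma A.1.** *For all $R\in\mathbb N$ and $\xi\in(0,1)$, there are $T$ and $C$, depending only on $g,R,\xi$, with the following property. Let $\mathcal F$ be a fixed family of subsets of $\mathcal D$, and let $M\ge C\ln k$. With probability at least $0.99$,*
$$\Big|\frac1M\sum_{m=1}^M\prod_{i=1}^r\hat\sigma_{u_i}(m)-\mathbb E\prod_{i=1}^r\sigma_{u_i}\Big|\le\xi$$
*for all $r\le R$ and all $u_1,\dots,u_r\in\mathcal F$ of size at least $CM^2\ln(2M|\mathcal F|)$.*

*Proof.* For $T\ge1$, let $h(s)=\prod_{i\le r}\min\{T,\max\{s_i,0\}\}$. It is Lipschitz with constant $\Lambda=RT^{R-1}$ in the maximum norm, and hence in the Euclidean norm. We bound three errors by $\xi/3$ each.

*Truncation.* Since $\mathbf 1\{\sigma>T\}\le\sigma/T$,
$$0\le\mathbb E\prod_i\sigma_{p_i}-\mathbb Eh(\sigma_{p_1},\dots,\sigma_{p_r})\le r\,\mathbb Eg^{r+1}/T.$$
Choose $T$ so that this is at most $\xi/3$ for all $r\le R$.

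*Finitely many clients.* Define
$$Z_r=\sup_{p_1,\dots,p_r\in\mathcal P}\Big|\frac1M\sum_mh\big(\langle p_1,g_{\cdot m}\rangle,\dots,\langle p_r,g_{\cdot m}\rangle\big)-\mathbb Eh(\sigma_{p_1},\dots,\sigma_{p_r})\Big|.$$
Maurer's (2016) inequality states that, for independent uniform signs and any bounded set of sequences $(v_m)$ in $\mathbb R^r$,
$$\mathbb E\sup_v\sum_m\epsilon_mh(v_m)\le\sqrt2\,\Lambda\,\mathbb E\sup_v\sum_{m,i}\epsilon_{mi}v_{mi}.$$
Apply symmetrization and this inequality to $h$ and to $-h$. Both one-sided suprema are nonnegative, because $0\in\mathcal P$. Therefore
$$\mathbb EZ_r\le4\sqrt2\,\Lambda r\;\mathbb E\max_{j\le k}\Big|\frac1M\sum_m\epsilon_mg_{jm}\Big|.$$
By Bernstein's inequality for subexponential variables, the last expectation is $O_g(\sqrt{\ln k/M})$ when $M\ge\ln k$. For large $C$, Markov's inequality gives $\max_{r\le R}Z_r\le\xi/3$ with probability at least $0.997$.

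*Observed counts.* Let $\zeta=\xi/(3\Lambda(T+1))$ and $\bar g_j=\frac1M\sum_mg_{jm}$. For large $C$, Bernstein's inequality gives $\max_j|1/\bar g_j-1|\le\zeta$ with probability at least $0.997$.

Condition on such a matrix $(g_{jm})$. Then $n_u^{(m)}$ is a sum of $n_u$ independent Bernoulli variables, and $Mn_u^{(m)}/n_u$ has mean $\sum_jp_u(j)g_{jm}/\bar g_j$. By Hoeffding's inequality, it deviates from this mean by more than $\zeta$ with probability at most $2e^{-2\zeta^2n_u/M^2}$. A union bound shows that, with probability at least $0.997$,
$$\big|\hat\sigma_u(m)-\min\{T,\langle p_u,g_{\cdot m}\rangle\}\big|\le\zeta(T+1)$$
for all $m$ and all $u\in\mathcal F$ of the stated size. This changes $h$ by at most $\xi/3$. ∎

### A.2 Step 2 (Answering queries from moments)

**Lemma A.2.** *There are $R$ and $\xi>0$, depending only on $g$ and $q$, with the following property. For each tuple $(\varphi_1,\dots,\varphi_t)$ there is a polynomial, independent of $k$ and the data, that returns (1) to within $1/4$ when given the mixed moments of $\sigma_{u_1},\dots,\sigma_{u_t}$ of order at most $R$ to within $\xi$.*

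*Proof.* Let $\mathcal K$ be the set of sequences $z=(z_1,z_2,\dots)$ in $[0,1]^t$ such that $\|z_j\|_1$ is nonincreasing and $\sum_j\|z_j\|_1\le t$. It is compact in the product topology. For a multi-index $e$ with $|e|\ge2$, define
$$S_e(z)=\sum_j\prod_sz_{js}^{e_s},\qquad\Psi(z)=\sum_j\prod_s\varphi_s(z_{js}).$$
We have $\|z_j\|_1\le t/j$, and each $\varphi_s$ vanishes on $[0,1/q]$. Both series thus converge uniformly and are continuous on $\mathcal K$.

The vectors $(p_{u_1}(j),\dots,p_{u_t}(j))$, sorted and padded with zeros, form a point $z\in\mathcal K$ at which $\Psi$ equals (1). Let $\kappa_r$ be the $r$-th cumulant of $g$. By multilinearity and independence, the joint cumulant in which each $\sigma_{u_s}$ appears $e_s$ times equals
$$\kappa_{|e|}\,S_e(z).\tag{3}$$

The set $\mathcal R=\{r\ge2:\kappa_r\ne0\}$ is infinite. Otherwise the characteristic function of $g$, which is analytic in a strip, would be the exponential of a polynomial. By Marcinkiewicz (1939), $g$ would then be Gaussian or constant, which is impossible.

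Suppose that $S_e(z)=S_e(z')$ whenever $|e|\in\mathcal R$. Choose $v\in(0,\infty)^t$ such that $\langle v,\cdot\rangle$ is injective on the countable set of terms of $z$ and $z'$. Then
$$\sum_j\langle v,z_j\rangle^r=\sum_j\langle v,z_j'\rangle^r\qquad(r\in\mathcal R).$$
Letting $r\to\infty$ shows that the largest values on the two sides agree, with the same multiplicity. Remove them and repeat. The nonzero terms of $z$ and $z'$ therefore agree as multisets, and $\Psi(z)=\Psi(z')$.

It follows that $\Psi$ is a continuous function on the compact image of the map $z\mapsto(S_e(z))_{|e|\in\mathcal R}$. By the Stone–Weierstrass theorem, it is uniformly within $1/8$ of a polynomial in finitely many of these $S_e$. By (3) and the moment–cumulant formula, that is a polynomial in finitely many mixed moments. The moments lie in a fixed bounded set, so sufficiently small errors $\xi$ change its value by at most $1/8$. Finally, there are only finitely many tuples of bumps and ramps. ∎

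**Remark.** For Gamma skew, $\kappa_r=(r-1)!/\alpha^{r-1}$ never vanishes, and the polynomial is explicit. The function $\varphi_s(x)/x$ is $O(q^3)$-Lipschitz, so its Bernstein polynomial $Q_s$ of degree $O(q^8)$ satisfies $|xQ_s(x)-\varphi_s(x)|\le x/(16t)$. Substituting $xQ_s(x)$ for each $\varphi_s$ changes (1) by at most $1/8$, and gives a linear combination of the $S_e$. Hence $R=O(q^9)$, and $1/\xi$, $T$ and $C$ are at most $\exp(\operatorname{poly}(q))$ for fixed $\alpha$.

### A.3 Step 3 (Proof of Theorem 4.1)

The next lemma is an algorithmic statement in the spirit of Whitney-type theorems for set systems (Berge and Rado, 1972).

**Lemma A.3.** *Let $A_1,\dots,A_s\subseteq[k]$ have at most $q$ elements each. Suppose that we can query the size of the intersection of any $q+1$ or fewer of them. With $s(k+1)$ queries and time $(sk)^{O(1)}$, we can find sets $\hat A_i$ with $\hat A_i=\pi(A_i)$ for all $i$ and a single permutation $\pi$.*

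*Proof.* Assume that $\hat A_i=\pi(A_i)$ for $i\le l$, and write $A'=\pi(A_{l+1})$. Partition $[k]$ into atoms according to membership in $\hat A_1,\dots,\hat A_l$.

For an atom $E$ lying in at least one of these sets, let $K(E)$ be the intersection of all those that contain it. Start from one such set, and add another only when it strictly shrinks the intersection. This expresses $K(E)$ using at most $q$ sets. One query therefore gives $|A'\cap K(E)|$.

The set $K(E)$ is the disjoint union of $E$ and of atoms that lie in strictly more sets. Processing the atoms in decreasing order of that number, we obtain every $|A'\cap E|$ by subtraction. A query for $|A'|$ then gives the count for the atom lying in no set.

Choose $\hat A_{l+1}$ with these counts. Some permutation that preserves every atom maps $A'$ to $\hat A_{l+1}$. Composing it with $\pi$ completes the induction. ∎

*Proof of Theorem 4.1.* Apply Lemma A.1 to the family of cells, with $R$ and $\xi$ from Lemma A.2. With probability at least $0.99$, every query is answered to within $1/4$.

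Fix a dense cell $u$ and a level $i$. At most $q$ classes have $p_u(j)\ge1/q$, so the true values of the $4q$ bump queries sum to at most $q$. One of them is at most $1/4$, and its answer is at most $1/2$. The server can therefore select an interval.

Any selected interval has true bump value at most $3/4$, so its middle third contains no $p_u(j)$. Its ramp thus equals $\mathbf 1\{j\in A_{u,i}\}$ at $p_u(j)$. Rounded ramp queries give exact intersection sizes. Since $|A_{u,i}|\le q$, Lemma A.3 yields $\hat A_{u,i}=\pi(A_{u,i})$ for all $u$ and $i$.

By construction,
$$\{j:p_u(j)\ge(i+1)/q\}\subseteq A_{u,i}\subseteq\{j:p_u(j)>i/q\}.$$
The number of levels containing $j$ lies between $qp_u(j)-2$ and $qp_u(j)$, which proves (2). On a dense cell, the class chosen by $f$ has proportion at least $\max_jp_u(j)-\delta$. The other cells contain at most $Nn_0$ points in total. Each query takes $O_{g,\delta}(M)$ operations, which gives the running time. ∎

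The proof also allows the cells to be chosen after the split, provided that they come from a family $\mathcal F$ fixed beforehand and $|\mathcal F|$ replaces $N$ in $n_0$.

## B Proofs of Corollary 4.2 and Theorem 4.3

For a random cut, $\mathbb E_\tau[b\chi(x)]$ is $\langle\omega,x\rangle$ clipped to $[-b,b]$. Clipping changes a number $s$ by at most $s^2/(4b)$, and $\mathbb E\langle\omega,x\rangle^4\le3$ when $\|x\|\le1$. Hence
$$\big\|\,\mathbb E_\tau[b\chi(x)]-\langle\omega,x\rangle\,\big\|_{L^2(\omega)}\le\frac1{2b}\qquad(\|x\|\le1).\tag{4}$$

*Proof of Corollary 4.2.* Use the $N=2^L$ cells of $L$ shared independent cuts of range $b=2/\gamma$. The estimate
$$\frac bL\sum_{l=1}^L\chi_l(x)\langle\omega_l,\beta_j\rangle$$
depends on $x$ only through its cell. By (4), its mean is within $\gamma/4$ of $\langle\beta_j,x\rangle$. It averages independent $O(b)$-subgaussian terms, so its error reaches $\gamma/2$ with probability at most $2e^{-cL\gamma^4}$, for an absolute $c>0$.

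Choose $L=O_{\gamma,\varepsilon}(\log k)$ to make this at most $\varepsilon/(300k)$. By a union bound and Markov's inequality, with probability at least $0.99$, all $k$ estimates have error below $\gamma/2$ on all but an $\varepsilon/3$ fraction of the points. Then $\operatorname{acc}^*\ge\rho-\varepsilon/3$. Apply Theorem 4.1 with $\delta=\varepsilon/3$. The condition on $n$ gives $Nn_0/n\le\varepsilon/3$. ∎

*Proof of Theorem 4.3.* Let $s=\lceil4/\delta\rceil$, $k_0=\lfloor k/(s+1)\rfloor$ and $N=sk_0$. Each cell consists of copies of one location. Give cell $u$ an independent uniform main class $Y_u\in[k_0]$, and a private class that is used nowhere else. Each of its points independently receives the private class with probability $\delta$, and the main class otherwise. Clearly $\mathbb E\operatorname{acc}^*\ge1-\delta$.

Let $w'_u$ be the Dirichlet vector of the private class. Given all the Dirichlet vectors and $Y$, the clients of the points in $u$ are independent draws from
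$$v_u=(1-\delta)w_{Y_u}+\delta w_u'.$$
The output $f$ therefore depends on $Y$ only through $v=(v_u)_u$.

Condition on $W=(w_1,\dots,w_{k_0})$, which is independent of $Y$. The pairs $(Y_u,v_u)$ are then independent. The differential entropy of $v_u$ is at most that of the uniform law on the simplex. Given also $Y_u$, it equals that of $\delta w_u'$. Thus
$$I(Y_u;v_u\mid W)\le\mathrm{KL}\big(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(1)\big)+(M-1)\ln\tfrac1\delta\le MK,$$
where $K=\mathrm{KL}(\mathrm{Gamma}(\alpha)\|\mathrm{Gamma}(1))+\ln(1/\delta)<\infty$. The last step is data processing under normalization. Hence $I(Y;f)\le NMK$.

Let $E$ be the event that, for some $\pi$, $f(u)=\pi(Y_u)$ on at least $\delta N$ cells. For a fixed $f$, a union bound over $\pi|_{[k_0]}$ and the set of cells bounds its probability by
$$k^{k_0}\,2^N\,k_0^{-\delta N}\le k_0^{-\delta N/4}$$
for large $k$. Data processing for the indicator of $E$ now gives
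$$\Pr(E)\le\frac{NMK+\ln2}{(\delta N/4)\ln k_0}\le\delta$$
when $c$ is small and $k$ is large. Outside $E$, the accuracy is at most $\delta$ plus the fraction of points in private classes. Therefore $\mathbb E\operatorname{acc}(f)\le3\delta$. ∎

## C Proof of Theorem 5.1

We take $\varepsilon\le1/2$ and prove a factor $1+O(\varepsilon)$, with an absolute implied constant. Rescaling $\varepsilon$ gives the theorem.

- **Step 1.** We construct cells within which the classes have nearly equal means.
- **Step 2.** We turn guarantee (2) into $k$ centroids.
- **Step 3.** We transfer the cost back to the data.

**Notations.** Let $\bar x_u$ be the mean of cell $u$. Let $n_{uj}=n_up_u(j)$, and let $\bar x_{uj}$ be the mean of class $j$ within $u$. Put
$$B=\sum_{u,j}n_{uj}\|\bar x_{uj}-\bar x_u\|^2.$$

### C.1 Step 1 (Constructing the cells)

A constant-factor $k$-means solution consisting of data points can be found in deterministic polynomial time (Jain and Vazirani, 2001). Let $\mathcal C_0$ be the union of the clients' solutions, and let $\Gamma$ be the sum of their costs. Every client could use the centroids $\theta_1,\dots,\theta_k$, so $G(\mathcal C_0)\le\Gamma=O(G^*)$.

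We use rings as in Har-Peled and Mazumdar (2004). Set $r_0=\sqrt{\Gamma/n}$. Assign $x$ to its nearest $c\in\mathcal C_0$, breaking ties lexicographically, and to the least $i\ge0$ with $\|x-c\|\le2^ir_0$. Ring $(c,i)$ has center $c$ and radius $2^ir_0$, and only $i\le\lceil\log_2n\rceil$ occurs. Let $W$ be the sum, over all points, of the squared radii of their rings. Then
$$W\le nr_0^2+4G(\mathcal C_0)=O(G^*).$$
In the one-round variant, the unit ball is the only ring and $W=n$.

Set $b=2/\varepsilon$ and $L=\lceil32\varepsilon^{-4}\ln k\rceil$. Draw $L$ cuts of range $b$, and draw $L'$ uniformly from $\{0,\dots,L-1\}$. Translate and scale each ring into the unit ball, and split it by the first $L'$ cuts. Rings of radius zero stay whole. There are $N=O(Mk2^L\ln n)$ cells.

**Lemma C.1.** *For every split, $\mathbb EB\le\varepsilon^2W$.*

*Proof.* We use an entropy argument as in correlation rounding (Raghavendra and Tan, 2012). Fix a rescaled ring, and let $(X,Y)$ be a uniform labeled point in it. Let $U_l$ record the first $l$ cuts at $X$, and let $\chi_{l+1}$ be the next cut. For a cell $u$ of $U_l$ and a class $j$ present in it, put
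$$\Delta_{uj}=\mathbb E[\chi_{l+1}(X)\mid u,j]-\mathbb E[\chi_{l+1}(X)\mid u].$$
By (4), $b\,\mathbb E_\tau\Delta_{uj}$ is within $1/b$ of $\langle\omega,\bar x_{uj}-\bar x_u\rangle$ in $L^2(\omega)$. Hence
$$\|\bar x_{uj}-\bar x_u\|^2\le2b^2\,\mathbb E_{\omega,\tau}\Delta_{uj}^2+2/b^2.$$

For fixed cuts, Pinsker's inequality gives $\sum_{u,j}\Pr(u,j)\Delta_{uj}^2\le2I(Y;\chi_{l+1}(X)\mid U_l)$. By the chain rule, these mutual informations sum over $l$ to at most $\ln k$. Averaging over $l=L'$, the expected contribution per point is at most $4b^2\ln k/L+2/b^2\le\varepsilon^2$. Undo the scaling and sum over the rings. ∎

The cells depend on the split through round one, so we bound the number of possible cells. Condition on the cuts and on $L'$. As a subset of $\mathcal D$, a cell is determined by at most $Mk$ data points, one distinguished center, two distance thresholds, and $L'$ halfspaces with fixed normals. It thus belongs to a fixed family $\mathcal F$ with
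$$|\mathcal F|\le(n+1)^{Mk+3}(2n+2)^L.$$

Run FeLA with $\delta=\varepsilon^3$ and $n_0=O_{g,\varepsilon}(M^3k\ln n)$. By the observation at the end of Appendix A, (2) holds with probability at least $0.99$. We rename the classes so that $\pi$ is the identity. For large $C$, the size condition ensures that $Nn_0$ is at most $\varepsilon^2$ times the size of every class.

### C.2 Step 2 (Rounding to exactly $k$ centroids)

From now on, $u$ ranges over dense cells. Define
$$\hat G(\mathcal C)=\sum_un_u\operatorname{dist}(\bar x_u,\mathcal C)^2,\qquad H^*=\sum_{u,j}n_{uj}\|\bar x_u-\theta_j\|^2.$$

**Lemma C.2.** *Given $a$ satisfying (2) with $\delta=\varepsilon^3$, a randomized polynomial-time algorithm finds $k$ centroids with $\mathbb E\hat G(\mathcal C)\le(1+O(\varepsilon))H^*$.*

*Proof.* Let $F$ be the set of averages of $\lceil1/\varepsilon\rceil$ dense-cell means, with repetition allowed. Sample these cells independently with probabilities proportional to $n_{uj}$. The variance identity (Inaba et al., 1994) shows that some $c_j^*\in F$ satisfies
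$$\sum_un_{uj}\|\bar x_u-c_j^*\|^2\le(1+\varepsilon)\sum_un_{uj}\|\bar x_u-\theta_j\|^2.$$

*The linear program.* Let $\ell_u=1-\sum_ja_u(j)\ge0$ be the unidentified mass of cell $u$. Use nonnegative variables $s_{jc}$ and $z_{uc}$ for $c\in F$, and write
$$P_u=\sum_{j,c}a_u(j)s_{jc}\|\bar x_u-c\|^2,\qquad Z_u=\sum_cz_{uc}\|\bar x_u-c\|^2.$$
Solve
$$\min\sum_un_u(P_u+Z_u)\quad\text{s.t.}\quad\sum_cs_{jc}=1,\quad\sum_cz_{uc}=\ell_u,\quad z_{uc}\le\delta\sum_js_{jc}.\tag{5}$$
By (2), the choice $s_{jc_j^*}=1$ and $z_{uc}=\sum_{j:c_j^*=c}(p_u(j)-a_u(j))$ is feasible. The optimum is therefore at most $(1+\varepsilon)H^*$. For $Q\subseteq F$, write $s_j(Q)=\sum_{c\in Q}s_{jc}$ and $s(Q)=\sum_js_j(Q)$.

Call $u$ *diffuse* if $\ell_u\ge\varepsilon$. For such a cell, let $R_u$ be the least radius for which $Q_u=\{c\in F:\|c-\bar x_u\|\le R_u\}$ has $\sum_{c\in Q_u}z_{uc}\ge\varepsilon\ell_u$. Then
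$$Z_u\ge(1-\varepsilon)\ell_uR_u^2,\qquad s(Q_u)\ge\varepsilon^2/\delta=1/\varepsilon.\tag{6}$$

*Rounding.* We use disjoint balls and a random matching, as is common for $k$-median (Charikar and Li, 2012). Scan the diffuse cells by increasing $R_u$, and select $Q_u$ if it is disjoint from all balls selected so far. Every $Q_u$ meets a selected ball of no larger radius. That ball lies within distance $3R_u$ of $\bar x_u$.

Give the pair consisting of a selected ball $Q$ and a label $j$ the weight $s_j(Q)/s(Q)$. Each ball has total weight 1. By (6) and disjointness, each label has total weight at most $\varepsilon$. The bipartite matching polytope is integral, so we can sample in polynomial time a matching with these marginals that covers every selected ball.

A label $j$ matched to $Q$ picks $c_j=c\in Q$ with probability $s_{jc}/s_j(Q)$. Each unmatched label independently picks $c_j=c$ with probability $s_{jc}$. Let $\mathcal C=\{c_1,\dots,c_k\}$. Then $\Pr(c_j=c)\le(1+\varepsilon)s_{jc}$, so for every dense cell
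$$(1-\ell_u)\,\mathbb E\operatorname{dist}(\bar x_u,\mathcal C)^2\le\mathbb E\sum_ja_u(j)\|\bar x_u-c_j\|^2\le(1+\varepsilon)P_u.\tag{7}$$
If $u$ is not diffuse, then $1-\ell_u>1-\varepsilon$, and (7) bounds its cost.

Now let $u$ be diffuse. In expectation, matched labels carry at most an $\varepsilon$ fraction of $s(Q_u)$. With probability at least $1-2\varepsilon$, the unmatched labels thus carry at least $1/(2\varepsilon)$. In that case they all miss $Q_u$ with probability at most $e^{-1/(2\varepsilon)}\le\varepsilon$.

So $\operatorname{dist}(\bar x_u,\mathcal C)\le R_u$ with probability at least $1-3\varepsilon$, and the distance is always at most $3R_u$. By (6),
$$\ell_u\,\mathbb E\operatorname{dist}(\bar x_u,\mathcal C)^2\le(1+24\varepsilon)\ell_uR_u^2\le\frac{1+24\varepsilon}{1-\varepsilon}Z_u.$$
Add this to (7), and sum over all dense cells with weights $n_u$. ∎

### C.3 Step 3 (Proof of Theorem 5.1)

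Repeat the rounding $\lceil6/\varepsilon\rceil$ times and keep the solution with the smallest $\hat G$. By Markov's inequality, one trial exceeds $1+\varepsilon$ times its mean with probability at most $1/(1+\varepsilon)$. Hence $\hat G(\mathcal C)\le(1+O(\varepsilon))H^*$ except with probability $0.05$. By Lemma C.1, $B\le25\varepsilon^2W$ except with probability $0.04$. These two events and (2) hold together with probability at least $0.9$.

*Dense cells.* Let $G_1(\mathcal C)$ and $G_1^*$ be the parts of $G(\mathcal C)$ and $G^*$ that come from dense cells. Let $V=\sum_u\sum_{x\in u}\|x-\bar x_u\|^2$. Assigning each whole cell to the centroid nearest its mean gives $G_1(\mathcal C)\le V+\hat G(\mathcal C)$. On the other hand,
$$G_1^*=V+H^*+2\sum_{u,j}n_{uj}\langle\bar x_{uj}-\bar x_u,\;\bar x_u-\theta_j\rangle\ge V+(1-\varepsilon)H^*-B/\varepsilon.$$
Therefore
$$G_1(\mathcal C)\le(1+O(\varepsilon))G_1^*+O(\varepsilon)W.\tag{8}$$

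*Other cells.* Let class $j$ have $\nu_j$ points. At most $\varepsilon^2\nu_j$ of them lie outside dense cells, so at least $\nu_j/2$ lie inside. Averaging the squared triangle inequality over the latter gives
$$\operatorname{dist}(\theta_j,\mathcal C)^2\le\frac4{\nu_j}\sum_{x\text{ in class }j\text{ and a dense cell}}\big(\|x-\theta_j\|^2+\operatorname{dist}(x,\mathcal C)^2\big).$$
Every remaining point $x$ of class $j$ satisfies
$$\operatorname{dist}(x,\mathcal C)^2\le(1+\varepsilon)\|x-\theta_j\|^2+\frac2\varepsilon\operatorname{dist}(\theta_j,\mathcal C)^2.$$
The remaining points thus cost at most $(1+\varepsilon)(G^*-G_1^*)+8\varepsilon\,(G_1^*+G_1(\mathcal C))$ in total. Together with (8), this gives
$$G(\mathcal C)\le(1+O(\varepsilon))G^*+O(\varepsilon)W.$$

With two rounds, $W=O(G^*)$. With one round, $W=n$ and $G^*\le n$. This proves both cost bounds. Each client sends $O(d(N+k))$ numbers, and $|F|\le N^{\lceil1/\varepsilon\rceil}$, so the communication and running time are as claimed. ∎
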